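# From Nodes to Edges: Symmetric Submodular Functions as Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph cuts have two submodular generalizations: the cost may be a monotone submodular function of the cut *edges* (a cooperative cut), or a symmetric submodular function of the *nodes* on one side. We ask whether the first contains the second, and show that it does up to a logarithm. Every normalized symmetric submodular function on $n$ nodes is, on all sets simultaneously, within a factor $O(\log n)$ of a cooperative cut function on the same nodes. Only edges that share a node need to cooperate. For comparison, graph cuts and hypergraph cuts are known to lose polynomial factors. We also prove that a factor of $\Omega(\sqrt{\log n/\log\log n})$ is unavoidable, and that the loss is $\Theta(n)$ without symmetry or in the opposite direction. The representation cannot be found with polynomially many queries, but polynomially many bits of advice suffice to evaluate it. With this advice, submodular sparsest cut has an $O(\log^2 n)$ approximation for all demands.

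## 1 Introduction

Let $V$ be a set of $n\ge2$ nodes and $E$ the edge set of the complete graph on $V$. A set $X\subseteq V$ defines the cut $\delta X$, which consists of the edges with exactly one endpoint in $X$. Traditionally, the cost of this cut is a sum of nonnegative edge weights. As a function of $X$, that cost is *submodular*,

$$g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y),$$

as well as *symmetric*, $g(X)=g(V\setminus X)$, and *normalized*, $g(\emptyset)=0$. We call any function with these three properties a *node cost*. Other examples are hypergraph cuts, matroid connectivity, and the mutual information between a set of random variables and its complement.

Jegelka and Bilmes [10] introduced a different generalization, the *cooperative cut*. Its cost is $f(\delta X)$ for a submodular function $f$ on sets of edges. Throughout this paper, $f$ is a *polymatroid rank function*, that is, normalized, monotone and submodular.

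Tables 2 and 3 of [10] list the edge-based and node-based versions of many cut problems side by side. The report observes that $X\mapsto f(\delta X)$ need not be submodular, and that a node cost need not involve a graph at all. We ask whether a suitable graph can nevertheless always be supplied.

**Problem 1 (Cooperative representation).** *Given a node cost $g$, find a polymatroid rank function $f:2^E\to\mathbb R$ and a small $\alpha$ such that*

$$g(X)\le f(\delta X)\le\alpha\, g(X)\qquad\text{for all }X\subseteq V.$$

We call such an $f$ an *$\alpha$-representation* of $g$. Auxiliary nodes and additive constants are not allowed. Using the complete graph loses nothing, because missing edges can be given cost zero and parallel edges can be merged.

### 1.1 Contributions

Our main result is that every node cost has an $O(\log n)$-representation (Theorem 3). More precisely, there are polymatroid rank functions $h_v$ on $V\setminus\{v\}$, one for each node, such that

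$$g(X)\ \le\ \sum_{v\notin X}h_v(X)+\sum_{v\in X}h_v(V\setminus X)\ \le\ 220\ln n\cdot g(X).$$

Thus, up to a logarithmic factor, every symmetric submodular function is a sum of $n$ monotone ones, each applied to the nodes that are cut off from one fixed node.

The factor cannot be made constant (Theorem 1). The result is also necessarily existential, since polynomially many queries to $g$ cannot produce a good representation (Theorem 2). However, a polynomial-size advice string makes $f$ computable from $g$ in polynomial time (Corollary 1). One such string gives an $O(\log^2 n)$ approximation to every sparsest cut problem with cost $g$ (Corollary 2).

**Table 1:** Worst-case factors for representing one class of functions by another. Entries without a citation are proved here. The lower bounds in the last two rows are for even $n$.

| Given | Represented by | Lower bound | Upper bound |
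|---|---|---|---|
| node cost | graph cut | $n/4$ [6] | $n-1$ [6] |
| node cost | hypergraph cut | $\Omega(n^{1/3}/\log^2 n)$ [2] | $n-1$ [6] |
| node cost | cooperative cut | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\log n)$ |
| non-symmetric submodular function | directed cooperative cut | $n/8$ | $n-1$ |
| cooperative cut | node cost | $n/2$ | $n/2$ |

### 1.2 Notation

We write $\overline X$ for the complement of $X$ in the current ground set, $\chi_X$ for its characteristic vector, and $[k]=\{1,\dots,k\}$. For a vector $y$, let $y(X)=\sum_{v\in X}y(v)$. The edges at node $v$ form the set $\delta v$. Finally, $X^v$ denotes the one of $X$ and $\overline X$ that does *not* contain $v$.

### 1.3 Related work

Devanur et al. [6] approximate node costs by graph cuts within a factor $n-1$ and show that this is optimal up to a constant. To our knowledge, theirs is the best published bound for Problem 1. Hypergraph cuts are also cooperative cuts, but Beideman et al. [2] prove that they lose $\Omega(n^{1/3}/\log^2 n)$. Balcan, Harvey and Iwata [1] achieve a factor $\sqrt n$ with the square root of a quadratic form.

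Jegelka, Lin and Bilmes [12] express any submodular function as a cooperative $(s,t)$ cut, using two extra terminals and an additive constant. This preserves minimizers, but not ratios of costs. The opposite question, when $f(\delta X)$ is submodular in $X$, is raised in [11].

The closest structural result we know comes from circuit complexity. Razborov [18] shows that if $g(X_i)\le1$ for $i\in[k]$, then every Boolean combination $Z$ of the $X_i$ has $g(Z)=O(k)$. For a cooperative cut this is immediate from $\delta Z\subseteq\bigcup_i\delta X_i$. By Theorem 3, node costs inherit, up to a factor $O(\log n)$, *every* inequality between nonnegative combinations of cut values that holds for all cooperative cuts.

### 1.4 Preliminaries about submodular functions

We use the following standard facts [8, 14].

*Partial minimization.* Minimizing a submodular function on a lattice of sets over some of its arguments preserves submodularity. In particular, if $w$ is nonnegative, normalized and submodular, then its *monotone closure* $S\mapsto\min\{w(Z):S\subseteq Z\subseteq L\}$ is a polymatroid rank function on $L$.

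*Lovász extension.* For a normalized submodular $w$, the function $\tilde w(x)=\int_0^\infty w(\{i:x(i)>s\})\,ds$ is subadditive and positively homogeneous on nonnegative vectors. It is monotone if $w$ is. Hence, for a polymatroid rank function $f$ and $\lambda_i\ge0$,

$$\chi_A\le\sum_i\lambda_i\chi_{A_i}\quad\Longrightarrow\quad f(A)\le\sum_i\lambda_if(A_i).\tag{1}$$

*Bases.* A polymatroid rank function $h$ on $U$ has a *base*: a vector $y\ge0$ with $y(S)\le h(S)$ for all $S$ and $y(U)=h(U)$. The greedy algorithm finds one with $|U|$ evaluations.

*Node costs.* A node cost $w$ is nonnegative. Therefore $w(X\cap Y)$ and $w(X\cup Y)$ are at most $w(X)+w(Y)$. Submodularity for $X$ and $\overline Y$ also gives

$$w(X\triangle Y)\le w(X\setminus Y)+w(Y\setminus X)\le w(X)+w(Y).$$

## 2 Lower bounds

We begin with the limits of cooperative representations. They explain why our main result loses an unbounded factor, is not algorithmic, and assumes symmetry.

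### 2.1 No constant factor is possible

**Theorem 1 (Lower bound for node costs).** *For every $k\ge2$, there is a node cost on $n=k^{k+1}$ nodes whose $\alpha$-representations all have $\alpha\ge\sqrt k/8$. For general $n$, the worst-case factor is $\Omega(\sqrt{\log n/\log\log n})$.*

The proof uses an inequality obtained by uncrossing along a hierarchy of partitions. It is similar in spirit to Csirmaz's induction over subcubes in secret sharing [5].

**Lemma 1.** *Let $f$ be a polymatroid rank function on $E$, let $Z_1,\dots,Z_k\subseteq V$, and let $E_j=\delta Z_j\setminus\bigcup_{i<j}\delta Z_i$. Then $\sum_j f(E_j)\le\sum_{v}f(\delta v)$.*

*Proof.* Let $T(C)$ be the set of edges with at least one endpoint in $C$. Let $\mathcal P_j$ be the partition of $V$ generated by $Z_1,\dots,Z_j$, and put $\Phi_j=\sum_{C\in\mathcal P_j}f(T(C))$.

For $C\in\mathcal P_{j-1}$, the sets $T(C\cap Z_j)$ and $T(C\setminus Z_j)$ have union $T(C)$. Their intersection is the set $E_C$ of edges between $C\cap Z_j$ and $C\setminus Z_j$. Since $E_j=\bigcup_CE_C$, submodularity gives

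$$\Phi_j-\Phi_{j-1}\ge\sum_{C\in\mathcal P_{j-1}}f(E_C)\ge f(E_j).$$

Sum over $j$, and use $\Phi_0\ge0$ and $\Phi_k\le\sum_vf(\delta v)$. □

#### 2.1.1 Proof of Theorem 1

A node is a pair $(x,p)$ of a word $x\in[k]^k$ and a pointer $p\in[k]$. In an auxiliary graph $H$, join $(x,p)$ and $(x',p')$ if the words differ in exactly one position and that position is $p$ or $p'$. Let $g(X)$ be the size of a smallest vertex cover of the edges of $H$ in $\delta X$. This is the PMF cost of [10, Section 3.5] on $H$ for the edge cost $\min\{1,|A|\}$.

The function $g$ is symmetric and normalized. Its submodularity is known [19], and follows by partial minimization from

$$g(X)=\min\{|X\setminus Y|+|W\setminus X| : Y,W\subseteq V,\ W\text{ contains all $H$-neighbors of }Y\}.$$

Indeed, $(X\setminus Y)\cup(W\setminus X)$ is a cover, and any cover $K$ arises from $Y=X\setminus K$ and $W=X\cup K$.

We consider three kinds of cuts.

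1. Single nodes have $g(\{v\})\le1$.
2. For $i\in[k]$ and $S\subseteq[k]$, let $X_{i,S}=\{(x,p):x_i\in S\}$. Every edge of $H$ across this cut has an endpoint with pointer $i$, so $g(X_{i,S})\le n/k$.
3. For $j\in[k]$, let $Z_j=\{(x,p):j\text{ occurs in }x\}$. We claim that $g(Z_j)\ge n/4$.

To prove the claim, map $(x,p)\notin Z_j$ to its neighbor $(x',x_p)\in Z_j$, where $x'$ is $x$ with position $p$ overwritten by $j$. The map is injective: the unique $j$ in $x'$ reveals $p$, and the new pointer stores the overwritten letter. So $H$ has a matching of size $(1-1/k)^kn\ge n/4$ across the cut.

Now let $f$ be an $\alpha$-representation. Order $Z_1,\dots,Z_k$ uniformly at random, and let $E_j$ be the set of edges whose endpoints are separated first by $Z_j$. Also choose $i$ and $S$ uniformly at random. Lemma 1 and the first two bounds give

$$\sum_j\mathbb E f(E_j)\le\alpha n,\qquad \mathbb E f(\delta X_{i,S})\le\alpha n/k.$$

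Take any edge $e\in\delta Z_j$ of the complete graph, and let its two words differ in $s\ge1$ positions. At most $2s$ letters occur in exactly one of the words. Thus $\Pr(e\in E_j)\ge1/(2s)$, and

$$\Pr(e\in E_j)+\Pr(e\in\delta X_{i,S})\ge\frac1{2s}+\frac s{2k}\ge\frac1{\sqrt k}.$$

By (1), we have $n/4\le f(\delta Z_j)\le\sqrt k\,\big(\mathbb Ef(E_j)+\mathbb Ef(\delta X_{i,S})\big)$. Summing over $j$ yields $kn/4\le2\sqrt k\,\alpha n$, that is, $\alpha\ge\sqrt k/8$.

For general $n$, take the largest $k$ with $k^{k+1}\le n$, so that $k=\Theta(\log n/\log\log n)$. Add nodes on which $g$ does not depend. Merging them into one of the original nodes turns an $\alpha$-representation of the extended function into one of $g$. □

### 2.2 Finding a representation is hard

A *conversion with $q$ queries* assigns to each node cost $g$ and random seed $\omega$ a polymatroid rank function $f_{g,\omega}$ on $E$. It must compute any value of this function with at most $q$ queries to $g$, including preprocessing.

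**Theorem 2 (Lower bound for conversions).** *Suppose that a conversion with polynomially many queries gives, for every $g$, an $\alpha$-representation with probability at least $3/4$. Then $\alpha=\Omega(\sqrt{n/\log n})$.*

*Proof.* We use the hidden partition of Svitkina and Fleischer [20]. For a uniformly random $R\subseteq V$, let

$$g_0(X)=\min\{|X|,|\overline X|\},\qquad g_R(X)=\min\{g_0(X),\ \beta+|X\triangle R|,\ \beta+|X\triangle\overline R|\}.$$

Both are node costs. To see this for $g_R$, attach $R$ and $\overline R$ by unit edges to two new nodes, join those by an edge of weight $\beta$, and minimize the cut over the sides of the new nodes. For fixed $X$, Hoeffding's inequality gives $\Pr(g_R(X)\ne g_0(X))\le2e^{-2\beta^2/n}$.

Run the conversion on $g_0$ and compute a base $y$ of $f_{g_0,\omega}$ greedily. Also query one fixed set $X_0$ of size $\lfloor n/2\rfloor$. This takes at most $Q=n^2q+1$ queries, all independent of $R$. Set $\beta=\sqrt{n\ln(48Q)/2}$ and consider three events:

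- $g_R$ agrees with $g_0$ on all these queries. This fails with probability at most $1/24$.
- $f=f_{g_R,\omega}$ is an $\alpha$-representation of $g_R$. This fails with probability at most $1/4$.
- $y(\delta R)\ge y(E)/4$. This has probability at least $1/3$, because for fixed $\omega$ the variable $y(\delta R)$ lies in $[0,y(E)]$ and has mean $y(E)/2$.

With positive probability all three occur. Then $y$ is also a base of $f$, and

$$\alpha\beta\ge f(\delta R)\ge y(\delta R)\ge f(E)/4\ge g_R(X_0)/4=\lfloor n/2\rfloor/4.\qquad\square$$

### 2.3 Non-symmetric costs and the opposite direction

A non-symmetric function must be represented on the complete directed graph, with $\delta X$ replaced by the set $\delta^+X$ of arcs leaving $X$. Here no sublinear factor is possible.

**Proposition 1.** *Every nonnegative submodular $g$ with $g(\emptyset)=g(V)=0$ has a directed $(n-1)$-representation. For even $n\ge4$, some such $g$ requires a factor of at least $n/8$.*

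*Proof.* Let $\kappa_v$ be the monotone closure of $g$ on $V\setminus\{v\}$, and set $f(A)=\sum_v\kappa_v(\{u:(u,v)\in A\})$. For $\emptyset\neq X\ne V$, we get $f(\delta^+X)=\sum_{v\notin X}\kappa_v(X)$. Each term is at most $g(X)$. The sets attaining the minima intersect in exactly $X$, so the sum is at least $g(X)$.

For the lower bound we use a rank measure, as in [17]. Let $V$ consist of the $N=n/2$ rows and $N$ columns of the real matrix with zeros on the diagonal and ones elsewhere. Let $g(X)$ be the rank of the submatrix with rows in $X$ and columns outside $X$. If we identify rows with unit vectors, then $g(X)$ is the rank of $\overline X$ minus the number of rows in $\overline X$. Hence $g$ is submodular.

The set $Z$ of all rows has $g(Z)=N$. For a uniformly random $S\subseteq[N]$, the set $X_S$ of rows and columns indexed by $S$ has $g(X_S)\le1$. Its cut contains each arc from row $i$ to column $j\ne i$ with probability $1/4$. The arc from row $i$ to column $i$ lies in a cut of cost zero, namely that of row $i$ together with all columns except $i$. Thus (1) gives $N\le f(\delta^+Z)\le4\alpha$. □

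Node costs, in turn, are far from containing cooperative cuts. The factor $n/2$ of Algorithm PMF in [10] cannot be improved by any node cost that approximates all cuts at once.

**Proposition 2.** *For every polymatroid rank function $f$ on $E$, some node cost $g$ satisfies $f(\delta X)\le g(X)\le\frac n2f(\delta X)$ for all $X$. For even $n$, this factor is optimal.*

*Proof.* Take $g(X)=\frac12\sum_vf(\delta X\cap\delta v)$. The upper bound holds termwise. For the lower bound, the terms with $v\in X$ sum to at least $f(\delta X)$, and so do those with $v\notin X$.

Each term has the form $h(X^v)$ for a polymatroid rank function $h$, and is a node cost. Its submodular inequality for $X,Y$ follows from that of $h$ if $v$ lies in both or neither of them, and from monotonicity of $h$ otherwise.

For optimality, let $f(A)=\min\{1,|A\cap M|\}$ for a perfect matching $M$. Any approximating $g$ vanishes on each matched pair $W$. Since $X\setminus W=(X\cup W)\cap\overline W$, it follows that

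$$g(X\cap W)+g(X\setminus W)\le g(X\cap W)+g(X\cup W)\le g(X).$$

If $X$ has one node from each pair, then $g(X)\ge\sum_{v\in X}g(\{v\})\ge n/2$, whereas $f(\delta X)=1$. □

## 3 Approximate representation

We now turn to the positive result.

**Theorem 3 (Cooperative representation).** *For every node cost $g$, there are polymatroid rank functions $h_v$ on $V\setminus\{v\}$ such that*

$$g(X)\le\sum_{v\in V}h_v(X^v)\le220\ln n\cdot g(X)\qquad\text{for all }X\subseteq V.$$

*Consequently, $g$ has the $(220\ln n)$-representation*

$$f(A)=\sum_{v\in V}h_v\big(\{u:\{u,v\}\in A\}\big).\tag{2}$$

### 3.1 Techniques

As in the work of Räcke [16] and Moitra [15] on graphs, the minimax theorem reduces the task to a weighted average of cuts, and the weights define a metric on the nodes. The difficulty is that $g$ has no edges that could be rerouted or charged for their length.

We split the ground set recursively, restricting the function to one part and contracting that part in the other. The connectivity lost in a split is bounded by a polymatroid rank function, which we place on the edges at a single root node. A base of this polymatroid then serves as a substitute for the missing edges. With a suitable root, some split is both cheap and balanced enough for the total cost to be logarithmic.

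### 3.2 A splitting lemma

For a normalized submodular function $b$ on a set $U$, define its *connectivity*

$$w(X)=b(X)+b(\overline X)-b(U).$$

This is a node cost on $U$. The connectivity of $g/2$ is $g$.

Given a partition of $U$ into nonempty sets $L$ and $R$, let $b_L$ be the restriction of $b$ to $L$, and let $b_R(J)=b(L\cup J)-b(L)$ for $J\subseteq R$. Both are normalized and submodular. Denote their connectivities by $w_L$ and $w_R$. The *interface* of the split is

$$h(X)=\min_{X\cap L\subseteq Z\subseteq L}w(Z)+\min_{X\cap R\subseteq Z\subseteq R}w(Z).\tag{3}$$

As a direct sum of two monotone closures, $h$ is a polymatroid rank function on $U$. It satisfies $h(U)=2w(L)$.

**Lemma 2.** *For every $X\subseteq U$ and every base $y$ of $h$,*

$$0\le w(X)-w_L(X\cap L)-w_R(X\cap R)\le\min\{h(X),h(\overline X)\},\tag{4}$$

$$h(X)\le2w(X)+y(X).\tag{5}$$

*Proof.* Let $D(X)=b(X)+b(L)-b(X\cap L)-b(X\cup L)\ge0$. Expanding the definitions shows that the middle expression in (4) equals $D(X)+D(\overline X)$. It is therefore nonnegative and unchanged by complementing $X$, and it suffices to bound it by $h(X)$.

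Write $\rho_A(B)=b(A\cup B)-b(B)$ for the gain, and put $I=X\cap L$ and $J=X\cap R$. Every inequality in the next two chains is an instance of diminishing returns. If $J\subseteq Z\subseteq R$, then

$$\begin{aligned}
D(X)=\rho_J(I)-\rho_J(L)&\le b(J)-\rho_J(L)=b(L)-\rho_L(J)\\
&\le b(L)-\rho_L(Z)=b(Z)-\rho_Z(L)\\
&\le b(Z)-\rho_Z(\overline Z)=w(Z).
\end{aligned}$$

If $I\subseteq Z\subseteq L$, then

$$\begin{aligned}
D(\overline X)=\rho_I(L\setminus I)-\rho_I(\overline X)&\le\rho_I(L\setminus I)-\rho_I(\overline I)=\rho_R(L\setminus I)-\rho_R(L)\\
&\le\rho_R(L\setminus Z)-\rho_R(L)=\rho_Z(L\setminus Z)-\rho_Z(\overline Z)\\
&\le b(Z)-\rho_Z(\overline Z)=w(Z).
\end{aligned}$$

Minimizing over $Z$ in each chain and adding proves (4).

For (5), use the sets $X\cap L$, $X\cap R$, $\overline X\cap L$ and $\overline X\cap R$ themselves as candidates in (3). Symmetry and submodularity of $w$ give

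$$\begin{aligned}
h(X)+h(\overline X)&\le\big[w(X\cap L)+w(X\cup L)\big]+\big[w(\overline X\cap L)+w(\overline X\cup L)\big]\\
&\le2w(X)+2w(L).
\end{aligned}$$

Finally, $2w(L)-h(\overline X)\le y(U)-y(\overline X)=y(X)$. □

### 3.3 Rooted hierarchies

A *hierarchy* $\mathcal T$ on a one-element set is trivial. On a larger set $U$, it consists of a root $r\in U$, an ordered partition $(L,R)$ into nonempty sets, and hierarchies $\mathcal T_L$ and $\mathcal T_R$ on the parts.

Given $b$, define $F_{\mathcal T}=0$ in the trivial case, and otherwise

$$F_{\mathcal T}(X)=h(X^r)+F_{\mathcal T_L}(X\cap L)+F_{\mathcal T_R}(X\cap R).\tag{6}$$

Here $h$ is the interface (3), and the last two terms are formed with $b_L$ and $b_R$. By (4) and induction, every hierarchy satisfies

$$F_{\mathcal T}(X)\ge w(X)\qquad\text{for all }X\subseteq U.\tag{7}$$

### 3.4 Choosing the root and the split

Let $N=|U|\ge2$, and fix a weight $\mu_X>0$ for each $X\subseteq U$. Define

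$$W=\sum_X\mu_Xw(X),\qquad d(u,v)=\sum_{X\text{ separates }u,v}\mu_X.$$

Then $d$ is a metric. Let $B(r,s)=\{v\in U:d(r,v)\le s\}$. Since $d(r,\cdot)=\sum_X\mu_X\chi_{X^r}$, symmetry of $w$ and subadditivity of its Lovász extension give

$$\int_0^\infty w(B(r,s))\,ds=\tilde w\big(d(r,\cdot)\big)\le W.\tag{8}$$

The next lemma bounds the average cost of an interface. Only the part $L$ has to be close to the root.

**Lemma 3.** *If $L\subseteq B(r,t)$, then $\sum_X\mu_Xh(X^r)\le3W+2t\,w(L)$.*

*Proof.* Let $y$ be a base of $h$. By (5),

$$\sum_X\mu_Xh(X^r)\le2W+\sum_vy(v)\,d(r,v)=2W+\int_0^\infty y\big(U\setminus B(r,s)\big)\,ds.$$

For $s<t$, the integrand is at most $y(U)=2w(L)$. For $s\ge t$, the set $Z=U\setminus B(r,s)$ lies in $R$, so $y(Z)\le h(Z)\le w(Z)=w(B(r,s))$. Now apply (8). □

**Lemma 4.** *If $W>0$, then there are a root $r$, a radius $t$, and a partition $(L,R)$ into nonempty sets with $L\subseteq B(r,t)$ and*

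$$3W+2t\,w(L)\le220\,W\,\frac{|L||R|}{N^2}.\tag{9}$$

*Proof.* Let $\tau$ be the smallest radius of a ball that contains more than $N/2$ nodes, and let $r$ be the center of such a ball. The ball has at least two nodes, so $\tau>0$. By minimality of $\tau$, every node $u$ has at least $N/2$ nodes $v$ with $d(u,v)\ge\tau$.

We choose the split at random. For each $X$, draw an independent Poisson variable $P_X$ with mean $\mu_X/\tau$. Form the symmetric difference of all $X$ with odd $P_X$, complement it with probability $1/2$, and call the result $S$. Draw $t$ uniformly from $[\tau,2\tau]$, and set

$$L=S\cap B(r,t),\qquad R=U\setminus L.$$

First we bound the cost. We have $\mathbb E\,w(S)\le\sum_X\mathbb E[P_X]\,w(X)=W/\tau$. By (8), also $\mathbb E\,w(B(r,t))\le W/\tau$. Hence $\mathbb E\,w(L)\le2W/\tau$. As $t\le2\tau$, the left side of (9) has expectation at most $11W$.

Next we bound the balance. The sum of the $P_X$ over the sets separating $u$ and $v$ is Poisson with mean $d(u,v)/\tau$, and $S$ separates $u$ and $v$ exactly when this sum is odd. Thus

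$$\Pr(u\in S,\ v\notin S)=\tfrac14\big(1-e^{-2d(u,v)/\tau}\big).$$

There are at least $N^2/4$ ordered pairs with $u\in B(r,\tau)$ and $d(u,v)\ge\tau$. For such a pair, the event above implies $u\in L$ and $v\in R$. Therefore

$$\mathbb E\,|L||R|\ge\frac{1-e^{-2}}{16}\,N^2>\frac{N^2}{20},$$

and the right side of (9) has expectation greater than $11W$.

Some outcome therefore satisfies (9). The left side is positive, so both parts are nonempty in this outcome. □

**Lemma 5.** *For all $U$, $b$ and positive weights $\mu$, some hierarchy satisfies $\sum_X\mu_XF_{\mathcal T}(X)\le220\,W\ln|U|$.*

*Proof.* We use induction on $N=|U|$; the case $N=1$ is trivial. If $W=0$, then $w$ vanishes identically. By (3) and (4), so do $h$, $w_L$ and $w_R$ for any split, and hence every $F_{\mathcal T}$ vanishes.

Otherwise, take the root and split of Lemma 4. Give each $I\subseteq L$ the weight $\sum_{X:X\cap L=I}\mu_X>0$, and do the same for $R$. The corresponding totals are

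$$W_L=\sum_X\mu_Xw_L(X\cap L),\qquad W_R=\sum_X\mu_Xw_R(X\cap R).$$

By (4), they satisfy $W_L+W_R\le W$. Choose $\mathcal T_L$ and $\mathcal T_R$ by induction. Then (6) and Lemmas 3 and 4 give

$$\sum_X\mu_XF_{\mathcal T}(X)\le220\,W\left(\frac{|L||R|}{N^2}+\ln\max\{|L|,|R|\}\right).$$

With $a=\min\{|L|,|R|\}/N$, the expression in parentheses is $a(1-a)+\ln(1-a)+\ln N\le\ln N$. □

### 3.5 Proof of Theorem 3

Apply the construction to $U=V$ and $b=g/2$, so that $w=g$. Put $K=220\ln n$. There are finitely many hierarchies, and $F_{\mathcal T}$ does not depend on $\mu$. By Lemma 5,

$$\min_{\mathcal T}\sum_X\mu_X\big(F_{\mathcal T}(X)-Kg(X)\big)\le0$$

for all positive $\mu$, and by continuity for all nonnegative $\mu$. The minimax theorem now gives a single distribution over hierarchies with

$$g(X)\le\mathbb E\,F_{\mathcal T}(X)\le Kg(X)\qquad\text{for all }X\subseteq V,\tag{10}$$

where the first inequality is (7).

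For each set $U$ that is split in $\mathcal T$, write $r_U$ for its root and $h_U$ for its interface. Unfolding (6) gives $F_{\mathcal T}(X)=\sum_Uh_U(X^{r_U}\cap U)$. For $S\subseteq V\setminus\{v\}$, define

$$h_v(S)=\mathbb E\sum_{U:\,r_U=v}h_U(S\cap U).$$

This is a nonnegative combination of polymatroid rank functions, and $\sum_vh_v(X^v)=\mathbb E\,F_{\mathcal T}(X)$. Finally, the edges of $\delta X$ at $v$ lead exactly to the nodes of $X^v$. So the polymatroid rank function (2) satisfies $f(\delta X)=\sum_vh_v(X^v)$. □

### 3.6 Short advice and sparsest cuts

Although Theorem 2 prevents us from finding good hierarchies, a few of them are enough. For the running times below, we assume that $g$ is given by a value oracle and takes integer values of polynomial bit length.

**Corollary 1.** *For every node cost $g$, there is a list of $2n^5$ hierarchies whose average gives an $(880\ln n)$-representation $f$ of the form (2). Given this list and the oracle for $g$, the function $f$ can be evaluated in polynomial time.*

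*Proof.* Let $f_{\mathcal T}$ be the edge cost of a single hierarchy, so that $f_{\mathcal T}(\delta X)=F_{\mathcal T}(X)$. For each edge $e$, let $X_e$ minimize $g$ among the sets whose cut contains $e$.

Draw $\mathcal T$ as in (10), and call it *good* if $F_{\mathcal T}(X_e)\le n^2Kg(X_e)$ for all $e$. By Markov's inequality and a union bound, this has probability at least $1/2$. Conditioned on being good, $F_{\mathcal T}(X)$ therefore has mean at most $2Kg(X)$. Moreover, every good hierarchy satisfies

$$F_{\mathcal T}(X)\le\sum_{e\in\delta X}f_{\mathcal T}(\{e\})\le\sum_{e\in\delta X}F_{\mathcal T}(X_e)\le n^4Kg(X).$$

In particular, $F_{\mathcal T}(X)=0$ if $g(X)=0$.

Sample $2n^5$ hierarchies independently from the conditional distribution. If $g(X)>0$, the variables $F_{\mathcal T}(X)/(n^4Kg(X))$ lie in $[0,1]$, and their sum has mean at most $4n$. By the Chernoff bound, the sum exceeds $8n$ with probability at most $e^{-4n/3}<2^{-n}$. Thus some sample has average at most $4Kg(X)$ for all $X$. The lower bound holds by (7).

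For evaluation, observe that the function attached to a set $U$ of a hierarchy is $S\mapsto\frac12\big(g(P\cup S)-g(P)\big)$, where $P$ consists of the nodes to the left of $U$. Each interface value thus takes two submodular function minimizations, which are polynomial [9]. □

The node-based sparsest cut problem [10, 20] asks, for demands $c\in\mathbb Q_{\ge0}^E$, to minimize $g(X)/c(\delta X)$. With polynomially many queries alone, the best possible factor is $\Theta(\sqrt{n/\log n})$, even for symmetric $g$ [20]. Advice that is independent of the demands reduces this to a polylogarithm.

**Corollary 2.** *Given the list from Corollary 1 and the oracle for $g$, sparsest cut can be approximated within $O(\log^2n)$ for any demands, in randomized polynomial time.*

*Proof.* Because cooperation in (2) is local, the line rounding of Feige, Hajiaghayi and Lee [7] and Chekuri et al. [4] applies. Minimize $\tilde f(d)=\sum_v\tilde h_v(d(v,\cdot))$ over pseudometrics $d$ with $\sum_ec(e)d(e)=1$, using the ellipsoid method [9]. Scaled cuts are feasible, so the minimum is at most $4K\cdot\mathrm{OPT}$.

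Bourgain's embedding [3, 13] samples, in polynomial time, a map $\psi:V\to\mathbb R$ that is $1$-Lipschitz for $d$ and satisfies $\mathbb E|\psi(u)-\psi(v)|\ge d(u,v)/O(\log n)$ for all $u,v$. For the threshold sets $X_\theta=\{v:\psi(v)>\theta\}$, the integral $\int c(\delta X_\theta)\,d\theta$ lies in $[0,1]$ and has mean $\Omega(1/\log n)$. Repeated sampling finds, with high probability, a map for which it is $\Omega(1/\log n)$.

Every $u\in X_\theta^v$ has $d(v,u)\ge|\theta-\psi(v)|$. Monotonicity of $h_v$ thus gives $\int h_v(X_\theta^v)\,d\theta\le2\tilde h_v(d(v,\cdot))$, and so

$$\int g(X_\theta)\,d\theta\le2\tilde f(d)\le8K\cdot\mathrm{OPT}.$$

The best threshold set has ratio $O(K\log n)\cdot\mathrm{OPT}$. □

## 4 Conclusion and open problems

Cooperative cuts represent every node cost within a logarithmic factor, whereas node costs can miss a cooperative cut by a factor $n/2$. The representation needs only the local kind of cooperation that underlies polymatroidal flows. Two questions remain.

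- Our bounds of $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$ do not match. What is the exact order, and does cooperation between non-adjacent edges improve it?
- Theorem 2 concerns value oracles. Can an $O(\log n)$-representation be found efficiently when $g$ is explicit, for example the connectivity function of a matroid given by a matrix?

## References

[1] M.-F. Balcan, N. J. A. Harvey, and S. Iwata. Learning symmetric non-monotone submodular functions. In *NIPS Workshop on Discrete Optimization in Machine Learning*, 2012.

[2] C. Beideman, K. Chandrasekaran, C. Chekuri, and C. Xu. Approximate representation of symmetric submodular functions via hypergraph cut functions. In *FSTTCS*, 2022.

[3] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

[4] C. Chekuri, S. Kannan, A. Raja, and P. Viswanath. Multicommodity flows and cuts in polymatroidal networks. *SIAM Journal on Computing*, 44(4), 2015.

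[5] L. Csirmaz. Secret sharing on the $d$-dimensional cube. arXiv:1310.4640, 2013.

[6] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[7] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38(2), 2008.

[8] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

[9] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.

[10] S. Jegelka and J. Bilmes. Cooperative cuts: Graph cuts with submodular edge weights. Technical Report TR-189, Max Planck Institute for Biological Cybernetics, 2010.

[11] S. Jegelka and J. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

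[12] S. Jegelka, H. Lin, and J. Bilmes. On fast approximate submodular minimization. In *NIPS*, 2011.

[13] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming – The State of the Art*, pages 235–257. Springer, 1983.

[15] A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. In *FOCS*, 2009.

[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[17] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10:81–93, 1990.

[18] A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*. Cambridge University Press, 1992.

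[19] S. H. Sæther and J. A. Telle. Between treewidth and clique-width. *Algorithmica*, 75, 2016.

[20] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.
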